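# Approximating the Optimal Prices of Influential Nodes in Nearly Linear Time under Independent Cascades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network provider that sells seed nodes to advertisers wants the price of a seed set to track its influence spread. Zhu, Tang and Tang characterized the price profile of least mean squared divergence and estimated it from reverse reachable (RR) sets. With $n$ nodes, $m$ edges and $k$ candidates, their algorithm can take $\Omega(kn(m+n))$ time, and it requires the total price $b$ to be at least the spread $\sigma(C)$ of the candidate set.

For the Independent Cascade model, we approximate this profile to $\ell_1$ error $\varepsilon\sigma(C)$, with high probability, in $\tilde O((m+n)/\varepsilon^2)$ expected time. This holds for every directed graph, every number of candidates and every total price. A weighted version allows the candidates to be bought independently with different probabilities of at most $1/2$. The main ingredient is a sharp inequality for the second moments of the gains left over by a random cascade. On a family of sparse graphs, any estimator that sees only independent RR sets needs samples of total size $\Omega(kn)$ for comparable accuracy. For the stronger guarantee of Zhu et al., relative error on each price at the two totals they analyze, we reduce the worst-case time to $\tilde O(n(m+n)/\varepsilon^2)$.

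## 1. INTRODUCTION

In influencer marketing, a provider who knows the network posts prices for a set $C$ of $k$ candidate seeds, and advertisers buy subsets of $C$. Audiences overlap, so additive prices can only approximate the influence spread $\sigma$. Zhu, Tang and Tang [19] proposed to minimize the mean squared difference between price and spread over a uniformly random subset, subject to a total price $b$. They derived the minimizer and estimated it by a stopping rule on RR sets when $b\ge\sigma(C)$.

The number of candidates is an obstacle to this approach. An RR set can take linear time to generate and yet inform us about only one or two candidates. Accurate estimates of $\sigma$ do not remove the obstacle either. Prices are built from differences of spreads, and errors of $\varepsilon\sigma(C)$ in $k$ differences can add up to $k\varepsilon\sigma(C)$.

We use a different kind of sample. We run one cascade from a random seed set, delete the nodes it activates, and estimate what each candidate would gain in the remaining network. The gain of one candidate can fluctuate far beyond its mean. We prove, however, that the sum of all $k$ standard deviations is controlled by the expected spread. Hence $\tilde O(\varepsilon^{-2})$ cascades suffice, whatever the value of $k$.

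Our contributions concern the Independent Cascade model. The notation $\tilde O$ hides powers of $\log(n/(\varepsilon\delta))$, where $\delta$ is the failure probability.

- We prove a second-moment inequality for residual gains, with the best possible constant (Theorem 1).
- We approximate the optimal profile to $\ell_1$ error $\varepsilon\sigma(C)$ in $\tilde O((m+n)/\varepsilon^2)$ expected time. One run serves all total prices. A weighted version covers independent purchase probabilities in $(0,1/2]$ (Theorem 2).
- For uniform purchases and the two totals analyzed in [19], we obtain every price within a factor $1\pm\varepsilon$ in $\tilde O(n(m+n)/\varepsilon^2)$ expected time. This improves the worst case of [19] by a factor $k$, up to logarithms (Corollary 2).
- We show that independent RR sets alone cannot give the $\ell_1$ guarantee in nearly linear time (Proposition 1).

The nearly linear bound controls the total error. It does not promise relative accuracy for a very cheap candidate.

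Section 2 discusses earlier work and Section 3 fixes notation. Section 4 reduces pricing to the estimation of scores, and Section 5 estimates them. Section 6 compares the result with RR-set methods, and Section 7 concludes.

## 2. RELATED WORK

The pricing problem comes from [19], whose estimator combines the RR sets of Borgs et al. [2] with the stopping rule of Dagum et al. [5]. A journal version appeared as [20]; the statements quoted here are those of [19]. The link between least-squares approximation and Banzhaf values is classical [9, 14], also for product distributions [12]. We claim no novelty for the closed form in Section 4.

Chen and Teng [4] estimated Shapley and single-node centralities from RR sets. Their nearly linear variant measures the error of each node against the largest single-node spread. Shapley attribution to seeds is studied in [16, 21]. Seddighin [15] and Zhang [18] recently solved influence maximization in nearly linear time for every seed budget, but their algorithms select a set and do not value each candidate. Požar [13] computes all marginal gains of analytical approximations to the spread, without an accuracy guarantee for the true gains. We know of no earlier nearly linear algorithm with our guarantee for the prices or the underlying Banzhaf values.

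Our inequality uses a correlation theorem of van den Berg, Häggström and Kahn [1]. Our sampling subroutine is a form of RESTART splitting [17]. Feng, Fu and Guo [7] also restart graph explorations from stored states, in their approximation scheme for two-terminal reliability. To analyze the subroutine we prove a directed version, with logarithmic loss, of an inequality conjectured by Kozma and Nitzan [11]. The exact inequality is now known for undirected graphs (see [8]) and fails for directed ones [11].

## 3. PRELIMINARIES

### 3.1 Influence Spread

Let $G=(V,E)$ be a simple directed graph with $n$ nodes and $m$ edges. In the Independent Cascade (IC) model [10], each edge $e$ is *live* independently with a given probability $\omega_e$. A seed set $S$ activates the nodes that it reaches along live edges, including $S$ itself. Their expected number is $\sigma(S)$. We write $G-a$ for the network with the node set $a$ deleted. Arithmetic operations and biased coin flips take unit time.

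Let $C=\{s_1,\dots,s_k\}$ and $\sigma_i=\sigma(\{s_i\})$. From now on, $S$ is a random subset of $C$ containing each $s_i$ independently with probability $\pi_i\in(0,1/2]$. The *uniform case* of [19] is $\pi_i=1/2$ for all $i$. Let $A$ be the set activated by $S$, and put $\mu=\mathbb E|A|=\mathbb E\,\sigma(S)$.

**Lemma 1** ([1, Theorem 3.2]). *Let $T\subseteq V$. Conditionally on $A\cap T=\emptyset$, any two decreasing functions of $A$ have nonnegative covariance.*

The cited theorem concerns the cluster of one source in directed percolation. To obtain Lemma 1, add a source with an edge of probability $\pi_i$ to each $s_i$.

### 3.2 Influence Spread Estimation

An RR set $R$ consists of the nodes that reach a uniformly random root along live edges. Every fixed $U\subseteq V$ satisfies $\sigma(U)=n\Pr[R\cap U\neq\emptyset]$ [2]. Generating $R$ takes $O(m+n)$ time.

## 4. DIVERGENCE FUNCTION & OPTIMAL PRICE PROFILE

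### 4.1 Divergence Function

For a prescribed expected payment $B\ge0$, the pricing problem is

$$\min\ f(p)=\mathbb E\Big[\Big(\sigma(S)-\sum_{s_i\in S}p_i\Big)^2\Big]\qquad\text{s.t.}\quad \sum_i\pi_ip_i=B,\quad p\ge0 .$$

In the uniform case this is the problem of [19] with total price $b=2B$. The *score* of $s_i$ is its weighted Banzhaf value

$$\beta_i=\mathbb E\big[\sigma(S\cup\{s_i\})-\sigma(S\setminus\{s_i\})\big].$$

### 4.2 Optimal Price Profile

For $x\in\mathbb R^k$, define

$$P_B(x)_i=\max\Big\{0,\ x_i+\frac{\lambda}{1-\pi_i}\Big\},$$

where $\lambda$ is chosen so that $\sum_i\pi_iP_B(x)_i=B$. Sorting the breakpoints computes $P_B(x)$ in $O(k\log k)$ time. In the uniform case, the first assertion below is Theorem 1 of [19].

**Lemma 2.** *The optimal profile is $p^*=P_B(\beta)$. For every $\hat\beta\in\mathbb R^k$, the profile $\hat p=P_B(\hat\beta)$ satisfies*

$$\sum_i\pi_i|\hat p_i-p_i^*|\le2\sum_i\pi_i|\hat\beta_i-\beta_i|,\tag{1}$$

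$$f(\hat p)-f(p^*)\le\sum_i\pi_i(1-\pi_i)(\hat\beta_i-\beta_i)^2.\tag{2}$$

*Proof.* Put $\xi_i=\mathbf 1_{\{s_i\in S\}}-\pi_i$. The variables $1,\xi_1,\dots,\xi_k$ are orthogonal, and the projection of $\sigma(S)$ on their span is $\mu+\sum_i\beta_i\xi_i$. A feasible profile charges $B+\sum_ip_i\xi_i$. Thus $f(p)$ is a constant plus $|p-\beta|_\pi^2$, where $|x|_\pi^2=\sum_i\pi_i(1-\pi_i)x_i^2$. By the Karush–Kuhn–Tucker conditions, $P_B$ is the projection on the feasible set in this norm. This proves the first assertion.

For (1), let $p'_i=\max\{0,\hat\beta_i+\lambda/(1-\pi_i)\}$, with the value of $\lambda$ that defines $p^*$. Then $|p_i'-p_i^*|\le|\hat\beta_i-\beta_i|$. All coordinates of $\hat p-p'$ have the same sign, so

$$\sum_i\pi_i|\hat p_i-p_i'|=\Big|B-\sum_i\pi_ip_i'\Big|\le\sum_i\pi_i|p_i^*-p_i'|.$$

The triangle inequality gives (1).

For (2), projection on a convex set gives $|\hat p-\hat\beta|_\pi^2+|\hat p-p^*|_\pi^2\le|p^*-\hat\beta|_\pi^2$. Therefore

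$$|\hat p-\beta|_\pi^2-|p^*-\beta|_\pi^2\le-|\hat p-p^*|_\pi^2+2|\hat p-p^*|_\pi|\hat\beta-\beta|_\pi\le|\hat\beta-\beta|_\pi^2.\qquad\square$$

## 5. ESTIMATION OF NODE PRICES

### 5.1 Residual Gains

The *residual gain* $\Delta_i$ is the spread of $s_i$ in $G-A$, with $\Delta_i=0$ if $s_i\in A$. It is a function of $A$. Given $A$, no live edge leaves $A$, and the edges of $G-A$ keep their original distribution. Hence

$$\mathbb E\Delta_i=\mathbb E[\sigma(S\cup\{s_i\})-\sigma(S)]=(1-\pi_i)\beta_i .$$

Write $\|X\|=(\mathbb EX^2)^{1/2}$ and $w_i=\|\Delta_i\|/(1-\pi_i)$. Since $0\le\Delta_i\le\sigma_i$,

$$\beta_i\le w_i,\qquad (1-\pi_i)w_i^2\le\sigma_i\beta_i.\tag{3}$$

The sampling error of the $i$-th score will be proportional to $w_i$. Summing the upper bounds from (3) can lose a factor of order $\sqrt k$. The next theorem avoids this loss.

**Theorem 1.** *Let $c_i=\ln\frac1{1-\pi_i}$. In every IC network,*

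$$\sum_ic_i\|\Delta_i\|\le\mu.$$

*In particular, $\sum_i\pi_iw_i\le2\mu$.*

The constant in the first inequality is best possible. For one isolated candidate, the ratio of the two sides is $c_1\sqrt{1-\pi_1}/\pi_1$, which tends to $1$ as $\pi_1\to0$.

*Proof.* For $T,a\subseteq V$, let $H_i(a)$ be the probability that some live path from $s_i$ to $T$ avoids $a$. This is a decreasing function of $a$. Put

$$h_i=\mathbf 1_{\{A\cap T=\emptyset\}}H_i(A),\qquad x=\Pr[A\cap T=\emptyset]>0,\qquad\varphi(x)=\sqrt x\,\ln\frac1x .$$

We prove, for all $T$ and by induction on the number of edges, that

$$\sum_ic_i\|h_i\|\le\varphi(x).\tag{4}$$

Suppose that no edge enters $T$ from outside. Then $x=\prod_{s_i\in T}(1-\pi_i)$. Also $\|h_i\|=\sqrt x$ for $s_i\in T$, and $h_i=0$ otherwise. So (4) holds with equality.

Otherwise choose an edge $e=(u,t)$ with $u\notin T$ and $t\in T$, and let $\omega=\omega_e$. Let $G'$ be $G$ without $e$, and let $A'$ be its active set, built from the same seeds and edge states. Denote the quantities above by $h_i^0,x_0$ for $(G',T)$ and by $h_i^1,x_1$ for $(G',T\cup\{u\})$.

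The set $A$ misses $T$ exactly when $A'$ misses $T$ and either $u\notin A'$ or $e$ is not live. In that event $A=A'$. Therefore

$$x=(1-\omega)x_0+\omega x_1=z^2x_0,\qquad\text{where } y=\sqrt{x_1/x_0},\quad z=\sqrt{1-\omega+\omega y^2}.$$

Note that $0<y\le z\le1$.

Fix $i$, and put $\alpha=\|h_i^0\|$, $\gamma=\|h_i^1\|$ and $\tau=\|h_i^0\mathbf 1_{\{u\notin A'\}}\|$. Clearly $\tau\le\alpha$, and $\tau\le\gamma$ because $h_i^0\mathbf 1_{\{u\notin A'\}}\le h_i^1$. Apply Lemma 1 in $(G',T)$ to the decreasing functions $H_i(A')^2$ and $\mathbf 1_{\{u\notin A'\}}$. It gives $\tau^2\ge(x_1/x_0)\alpha^2$, and so

$$\gamma\ge y\alpha.\tag{5}$$

If $u\in A'$, then $h_i=h_i^0$ when $e$ is not live, and $h_i=0$ when it is. If $u\notin A'$, conditioning on the state of $e$ inside the definition of $H_i$ gives $h_i=(1-\omega)h_i^0+\omega h_i^1$. By the triangle inequality,

$$\begin{aligned}\|h_i\|^2&\le(1-\omega)(\alpha^2-\tau^2)+\big((1-\omega)\tau+\omega\gamma\big)^2\\&=(1-\omega)\alpha^2+\omega\gamma^2-\omega(1-\omega)(\gamma-\tau)^2.\end{aligned}$$

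As $\tau\le\min\{\alpha,\gamma\}$, we get $\|h_i\|\le\Phi(\gamma)$, where

$$\Phi(g)=\begin{cases}\sqrt{(1-\omega)\alpha^2+\omega g^2},&0\le g\le\alpha,\\(1-\omega)\alpha+\omega g,&g\ge\alpha.\end{cases}$$

The function $\Phi$ is continuous, has slope at most $\omega$, and satisfies $\Phi(y\alpha)=z\alpha$. By (5),

$$\|h_i\|\le z\alpha+\omega(\gamma-y\alpha)=(z-\omega y)\|h_i^0\|+\omega\|h_i^1\|.$$

The two coefficients are nonnegative and do not depend on $i$, so we can sum and apply the induction hypothesis. We also use the identity $\varphi(ab)=\sqrt a\,\varphi(b)+\sqrt b\,\varphi(a)$, and the concavity of $\varphi$ on $(0,1]$, which follows from $\varphi''(x)=\ln x/(4x^{3/2})$. Since $\varphi(1)=0$, concavity gives $\omega\varphi(y^2)\le\varphi(z^2)$. Thus

$$\begin{aligned}\sum_ic_i\|h_i\|&\le(z-\omega y)\varphi(x_0)+\omega\varphi(y^2x_0)\\&=z\varphi(x_0)+\sqrt{x_0}\,\omega\varphi(y^2)\\&\le z\varphi(x_0)+\sqrt{x_0}\,\varphi(z^2)=\varphi(x).\end{aligned}$$

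This proves (4).

Finally, $\varphi(x)\le1-x$, because $\ln(1/x)\le x^{-1/2}-x^{1/2}$ on $(0,1]$. The gain $\Delta_i$ is the sum of the variables $h_i$ over the targets $T=\{v\}$, $v\in V$. The triangle inequality and (4) give

$$\sum_ic_i\|\Delta_i\|\le\sum_v\Pr[v\in A]=\mu.$$

The last assertion follows from $\pi_i/(1-\pi_i)\le2c_i$. $\square$

### 5.2 Splitting Algorithm

To use Theorem 1, we need estimates of all residual gains whose second moments are $O(\Delta_i^2)$. This subsection proves the following tool.

**Lemma 3.** *Let $\varepsilon,\zeta\in(0,1/2]$ and $L=\log(n/(\varepsilon\zeta))$. Given an IC network with at most $n$ nodes and $m$ edges, one can compute a vector $(Z_v)$ in $O((m+n)L^7)$ expected time. With probability at least $1-\zeta$ it equals a random vector $(Z'_v)$ that satisfies, for all $v$,*

$$(1-\varepsilon)\sigma(\{v\})\le\mathbb EZ'_v\le\sigma(\{v\}),\qquad \mathbb E[(Z_v')^2]\le2\sigma(\{v\})^2.$$

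**An auxiliary network.** Put $\eta=\varepsilon/(2n^3)$. Delete the edges of probability below $\eta$ and reverse the others. Add a root $\rho$ with an edge of probability $\eta$ to every node.

Now move the randomness to nodes. Replace each edge by a path through $O(L)$ new nodes. Each is *open* independently with a probability in $[1/2,1]$, and the product of these probabilities is that of the edge. Insert binary trees to make all out-degrees at most two. All nodes outside the new paths are always open. The result has $N=O((m+n)L)$ nodes.

Write $u\to v$ if there is a path from $u$ to $v$ whose nodes, except possibly $v$, are all open. In particular $v\to v$. Let $q_v=\Pr[\rho\to v]$. Every node has $q_v\ge\eta^2$, and $q_v\ge q_u/2$ for every edge $(u,v)$.

For an original node $v$ we have $q_v=\mathbb E[1-(1-\eta)^{I_v}]$, where $I_v$ counts the nodes that $v$ reaches along the retained live edges of the input. The deletion lowers the spread by at most $n^3\eta$. Moreover $\eta I_v(1-n\eta)\le1-(1-\eta)^{I_v}\le\eta I_v$. As $\sigma(\{v\})\ge1$,

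$$(1-\varepsilon)\sigma(\{v\})\le q_v/\eta\le\sigma(\{v\}).\tag{6}$$

Put $\Lambda=1+8\ln(2N/\eta^2)$ and $J=\lceil\log_2(4/\eta^2)\rceil$. Both are $O(L)$.

**Lemma 4.** *For $\theta\in(0,1]$ and every auxiliary node $v$,*

$$\Pr[\,u\to v\text{ for some }u\text{ with }q_u\ge\theta\,]\le\Lambda q_v/\theta.$$

*Proof.* Let $\lambda=\theta/(8\ln(2N/q_v))<1$. If $q_v\ge\lambda$, the claimed bound is at least one, so assume $q_v<\lambda$.

Start with $Q=\{v\}$. Repeatedly reveal the state of an untested node outside $Q$ that has an out-neighbor in $Q$, and add it to $Q$ if it is open. At the end $Q=\{u:u\to v\}$. Let $M_t$ and $M_t^u$ be the conditional probabilities, after $t$ steps, of the events $\{\rho\to v\}$ and $\{\rho\to v\text{ or }\rho\to u\}$.

Each increment equals the centered indicator that the tested node is open, times the conditional probability that this node is pivotal for the event. Suppose the tested node is pivotal for the second event. Then $\rho$ reaches it, and it has an out-neighbor in $Q$, so it is pivotal for the first event too. Hence $|M^u_{t+1}-M^u_t|\le|M_{t+1}-M_t|$.

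Stop when $M_t\ge\lambda$, which happens with probability at most $q_v/\lambda$. Nodes are open with probability at least $1/2$, so $M_{t+1}\le2M_t$. The stopped martingales

$$X_t=M_t/(2\lambda),\qquad W_t=(M_0^u-M_t^u)/(2\lambda)$$

therefore satisfy $X_t\in[0,1]$. Their respective increments $d$ and $d'$ satisfy $|d'|\le|d|\le1$.

We bound $W$ by a standard kind of argument for martingale transforms (cf. [3]). Conditionally on the past, $0\le\mathbb E[e^{d'/4}-1]\le\mathbb Ed^2/16$. Also $|e^{d'/4}-1|\le|d|/3$ and $|X_{t+1}^2-X_t^2|\le2|d|$. Consequently

$$\mathbb E\big[e^{d'/4}(2-X_{t+1}^2)\big]\le2-X_t^2+\Big(-1+\frac18+\frac23\Big)\mathbb Ed^2\le2-X_t^2.$$

So $e^{W_t/4}(2-X_t^2)$ is a supermartingale, and the final value of $W$ satisfies $\mathbb Ee^{W/4}\le2$.

Suppose that $M$ never reaches $\lambda$ and that the final $Q$ contains a node $u$ with $q_u\ge\theta$. Then $\rho\notin Q$, so $\rho$ reaches neither $v$ nor $u$. The final value of $M^u$ is $0$, and $W\ge\theta/(2\lambda)$. By Markov's inequality and a union bound over $u$, the probability in the lemma is at most

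$$q_v/\lambda+2Ne^{-\theta/(8\lambda)}=q_v/\lambda+q_v\le\Lambda q_v/\theta.\qquad\square$$

Give each auxiliary node an integer *level* $\ell(v)\in[0,J]$. For $j\le J$, call the levels *$j$-valid* if they are at most $j$ and

$$2^{\ell(v)}q_v\le2\ \text{ for all }v,\qquad2^{\ell(v)}q_v\ge1/2\ \text{ whenever }\ell(v)<j.$$

Algorithm 1 explores from $\rho$, highest level first. A *particle* holds a discovered set $D$, a frontier $F$, a counter $a$ and a rank $r\le a$. A *run* sets all counts $Y_v$ to zero and starts the particle $(\{\rho\},\{\rho\},0,0)$.

**Algorithm 1: Particle$(D,F,a,r)$.** While $F\ne\emptyset$, select a node $z\in F$ of maximum level, breaking ties by index, and apply the first rule that fits.

1. If $\ell(z)<r$, stop.
2. If $\ell(z)>a$, *split*: increase $a$ by one and start a copy $(D,F,a,a)$ with its own coins.
3. Otherwise *process* $z$: set $a=\ell(z)$, increase $Y_z$ by one, remove $z$ from $F$, and flip its coin. If it is open, add its out-neighbors outside $D$ to $D$ and $F$.

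**Lemma 5.** *For any levels, a run has $\mathbb EY_v=2^{\ell(v)}q_v$ and takes $O(N+\log N\sum_v\mathbb EY_v)$ expected time. If the levels are $j$-valid, then $\mathbb EY_v^2=O(L^3)\,\mathbb EY_v$.*

*Proof.* Fix $v$ and a particle state. Let $U$ be the expected future contribution to $Y_v$ of this particle and all its future descendants. Consider the *plain* exploration from $(D,F)$, which always processes the selected node and never splits or stops early. If it processes $v$, let $\kappa$ be the minimum of $a$ and the levels processed up to and including $v$. Then

$$U=\mathbb E\big[\mathbf 1_{\{v\text{ is processed},\ \kappa\ge r\}}\,2^{\ell(v)-\kappa}\big].\tag{7}$$

We verify (7) by backward induction on the finite process. Under rule 1 both sides vanish. Under rule 3 both sides equal one if $z=v$, and otherwise they satisfy the same recursion.

Under rule 2, let $a$ be the counter before the split. A trajectory that processes a level at most $a$ by the time it processes $v$ keeps its weight for the original and has weight zero for the copy. Any other trajectory that processes $v$ has weight $2^{\ell(v)-a-1}$ for each of the two. In both cases the weights add up to the weight before the split. This proves (7). The initial state has $\kappa=0$, which gives $\mathbb EY_v=2^{\ell(v)}q_v$.

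Store $D$ and $F$ in persistent search trees [6], so that each step costs $O(\log N)$. Every copy processes at least one node. The number of steps is therefore $O(\sum_vY_v)$, which proves the time bound.

Now let the levels be $j$-valid. Whenever $a<j$, every node $u$ of the frontier has $q_u\ge2^{-a-2}$. Indeed, this holds initially and is preserved when $a$ increases. After $z$ is processed with $\ell(z)<j$, the old frontier nodes have level at most $a=\ell(z)$, and the new ones have $q_u\ge q_z/2$.

Suppose that $\kappa=t<\ell(v)$. If $t=a$, consider the present moment. Otherwise consider the first time the plain exploration selects a node of level $t$. In both cases the frontier lies in $\{u:q_u\ge2^{-t-2}\}$, and $v$ must still be reached from it using coins not yet flipped. By Lemma 4, this has probability at most $\Lambda2^{t+2}q_v$.

Each such $t$ thus contributes at most $8\Lambda$ to (7), and $\kappa=\ell(v)$ contributes at most $1$. Hence $U\le U^*:=1+8J\Lambda$ in every reachable state.

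Along one line of descent, $v$ is processed at most once. So two distinct contributions to $Y_v$ separate at a unique split. Given the state at that split, its two branches are independent, and the branch of the original has mean at most $U^*$. Ranks increase strictly from a particle to its copy, so each contribution lies in the copy's branch of at most $J$ splits. Therefore

$$\mathbb E[Y_v(Y_v-1)]\le2U^*J\,\mathbb EY_v=O(L^3)\,\mathbb EY_v.\qquad\square$$

*Proof of Lemma 3.* The levels $\ell\equiv0$ are $0$-valid. Suppose that $j$-valid levels are known for some $j<J$. By Lemma 5, each $Y_v$ has variance $O(L^3)$. Estimate all $\mathbb EY_v$ to within $1/4$ by the median of $O(L)$ averages, each over $O(L^3)$ runs. Raise a node of level $j$ to level $j+1$ if its estimate is at most $3/4$. If the estimates are accurate, the new levels are $(j+1)$-valid. With suitable constants, all $J$ stages succeed except with probability $\min\{\zeta,2^{-J}\}$.

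With $J$-valid levels no node has level $J$, since $q_v\ge\eta^2$. Thus $\mathbb EY_v\in[1/2,2]$ for all $v$. Let $\bar Y_v$ be the average over $O(L^3)$ further runs, enough to make $\operatorname{Var}\bar Y_v\le(\mathbb EY_v)^2$. Return $Z_v=2^{-\ell(v)}\bar Y_v/\eta$. Define $Z'$ in the same way, except that fixed $J$-valid levels are substituted if a stage fails. The moment bounds follow from (6).

There are $O(L^5)$ runs. Each costs $O(NL)$ in expectation under valid levels. After a failure the expected cost of a run is $O(2^JNL)$, but a failure has probability at most $2^{-J}$. The total is $O((m+n)L^7)$. $\square$

### 5.3 Theoretical Analysis

**Algorithm 2: Pricing.** Let $g=\lceil8\ln(2k/\delta)\rceil$, $h=\lceil512/\varepsilon^2\rceil$ and $K=gh$.

1. Repeat the following $K$ times, independently. Sample $S$ and its active set $A$. Apply Lemma 3 to $G-A$ with parameters $\varepsilon/8$ and $\zeta=\delta/(2K)$. For each $i$, record $X_i=Z_{s_i}/(1-\pi_i)$ if $s_i\notin A$, and $X_i=0$ otherwise.
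2. Divide the repetitions into $g$ groups of size $h$. Let $\hat\beta_i$ be the median of the group averages of $X_i$.
3. For any requested $B$, return $\hat p=P_B(\hat\beta)$.

**Theorem 2.** *Consider any IC network, any candidate set, purchase probabilities $\pi_i\in(0,1/2]$, and $\varepsilon,\delta\in(0,1/2]$. Algorithm 2 takes expected time*

$$O\Big(\frac{m+n}{\varepsilon^2}\log^8\frac n{\varepsilon\delta}\Big),$$

*plus $O(k\log k)$ for each requested $B$. With probability at least $1-\delta$, we have $|\hat\beta_i-\beta_i|\le\varepsilon w_i/4$ for all $i$, and for all $B\ge0$ simultaneously,*

$$\sum_i\pi_i|\hat p_i-p_i^*|\le\varepsilon\mu,\qquad f(\hat p)-f(p^*)\le\varepsilon^2\mu\max_i\sigma_i.$$

*Proof.* The time bound is that of $K$ calls to Lemma 3.

Replace each output $Z$ by $Z'$. This changes the result with probability at most $\delta/2$. Conditioning on $A$ now gives

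$$(1-\varepsilon/8)\beta_i\le\mathbb EX_i\le\beta_i,\qquad\mathbb EX_i^2\le2w_i^2.$$

By (3), the bias is at most $\varepsilon w_i/8$. By Chebyshev's inequality, a group average differs from $\mathbb EX_i$ by more than $\varepsilon w_i/8$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-g/8}\le\delta/(2k)$. A union bound proves the claim about $\hat\beta$.

On this event, (1) and Theorem 1 give

$$\sum_i\pi_i|\hat p_i-p_i^*|\le\frac\varepsilon2\sum_i\pi_iw_i\le\varepsilon\mu.$$

By (2), (3) and Theorem 1,

$$f(\hat p)-f(p^*)\le\frac{\varepsilon^2}{16}\sum_i\pi_i\sigma_i\beta_i\le\frac{\varepsilon^2}{16}\max_i\sigma_i\sum_i\pi_iw_i\le\varepsilon^2\mu\max_i\sigma_i.\qquad\square$$

### 5.4 Choice of $b$

We return to the uniform case. For every given $b\ge0$, Theorem 2 yields

$$\sum_i|\hat p_i-p_i^*|\le2\varepsilon\mu\le2\varepsilon\sigma(C).$$

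The two profiles have the same total. Hence each of the $2^k$ seed sets is priced within $\varepsilon\sigma(C)$ of its optimal price.

The estimators analyzed in [19] correspond to $b=\sigma(C)$ (their Theorem 2) and $b=2\mu\ge\sigma(C)$ (their Section 5.4). These two totals are not known in advance.

**Corollary 1.** *In the uniform IC setting, let $b$ be $\sigma(C)$, $2\mu$, or a given number at least $\sigma(C)$. Within the time bound of Theorem 2, one can compute $\hat p$ such that $\sum_i|\hat p_i-p_i^*|\le\varepsilon b$ with probability at least $1-\delta$.*

*Proof.* Only the unknown totals need an argument. Add a source with an edge to each candidate. If these edges have probability $1$, its spread is $1+\sigma(C)$. If they have probability $1/2$, its spread is $1+\mu$. Since $\sigma(C)\ge\mu\ge1/2$, Lemma 3 and a median of averages give $\hat b$ with $|\hat b-b|\le\varepsilon b/2$, except with probability $\delta/2$.

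Changing the total moves all optimal prices in the same direction, so it changes the profile by $|\hat b-b|$ in $\ell_1$. Now apply Theorem 2 with parameters $\varepsilon/4$ and $\delta/2$. $\square$

**Corollary 2.** *In the uniform IC setting, let $b\in\{\sigma(C),2\mu\}$ and $L=\log(n/(\varepsilon\delta))$. In $O((kL^8+nL)(m+n)/\varepsilon^2)$ expected time one can compute $\hat p$ such that, with probability at least $1-\delta$, $|\hat p_i-p_i^*|\le\varepsilon p_i^*$ for all $i$.*

*Proof.* We use the RR-set formulas of [19]. Let $n_r=|R\cap C|$. Then $\beta_i=n\mathbb E[\mathbf 1_{\{s_i\in R\}}2^{1-n_r}]$. The surplus $\Gamma=b-\sum_i\beta_i$ equals $n\mathbb E\psi(n_r)$, where $\psi(0)=0$ and, for $r\ge1$,

$$\psi(r)=\begin{cases}1-r2^{1-r},&b=\sigma(C),\\2-(r+1)2^{1-r},&b=2\mu.\end{cases}$$

In both cases $0\le1-r2^{1-r}\le\psi(r)\le2$ for $r\ge1$. Thus $\Gamma\ge0$ and $p_i^*=\beta_i+\Gamma/k$.

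An RR set containing $s_i$ has $2^{1-n_r}+\psi(n_r)/k\ge1/k$, since $n_r\le k$. It follows that $p_i^*\ge\sigma_i/k\ge1/k$. By (3), $w_i^2\le2\sigma_i\beta_i\le2k(p_i^*)^2$. Theorem 2 with parameters $\varepsilon/\sqrt k$ and $\delta/2$ therefore gives $|\hat\beta_i-\beta_i|\le\varepsilon p_i^*/2$ for all $i$.

The variable $n\psi(n_r)$ lies in $[0,2n]$ and has variance at most $2n\Gamma$. Let $\hat\Gamma$ be its average over $O(nL/\varepsilon^2)$ RR sets. By Bernstein's inequality, except with probability $\delta/2$,

$$|\hat\Gamma-\Gamma|\le\frac\varepsilon2\max\{\Gamma,1\}\le\frac{\varepsilon k}2\min_ip_i^*.$$

Return $\hat p_i=\hat\beta_i+\hat\Gamma/k$. $\square$

## 6. COMPARISON WITH RR-SET ESTIMATION

Our comparison concerns worst-case time in the uniform case. We report no experiments. Our logarithmic factors are large, and the algorithm of [19] may well be faster on typical networks.

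**The stopping rule.** Let $n\ge2k$. Give each of $s_2,\dots,s_k$ an edge of probability $1$ into $s_1$. Let the other nodes form a separate strongly connected graph with edges of probability $1$. For $b=\sigma(C)$ we have $p_1^*=1/k$, so the statistic that [19] accumulates for $s_1$ has mean $1/(nk)$. By Wald's identity, their rule draws $\Omega(nk/\varepsilon^2)$ RR sets in expectation, each of expected cost $\Omega(m+n)$. It therefore takes $\Omega(kn(m+n)/\varepsilon^2)$ expected time for the guarantee of Corollary 2.

**Other estimators.** Settling for $\ell_1$ accuracy does not make RR sampling nearly linear.

**Proposition 1.** *Let $k\ge10$ be even, $n\ge2k$ and $b=n$. There is a family of IC networks with $m\le n$ and expected RR-set size at least $n/8$ with the following property. Any estimator that learns about the network only from at most $k/100$ independent RR sets has, on some member of the family, $\sum_i|\hat p_i-p_i^*|>n/200$ with probability at least $1/2$.*

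*Proof.* Let the non-candidates form a directed path with edges of probability $1$. Choose a uniformly random set of $k/2$ *linked* candidates, and give each an edge of probability $1/k$ to the start of the path. The bound on the RR-set size follows from the length of the path.

Since $b\ge\sum_i\beta_i$, the optimal prices are the scores plus a common shift. They take two fixed values, and the price of a linked candidate is higher by

$$\frac{n-k}k\Big(1-\frac1{2k}\Big)^{k/2-1}\ge\frac{3n}{8k}.$$

Rounding a profile of $\ell_1$ error at most $n/200$ to these two values identifies the linked set with fewer than $k/30$ mistakes.

RR sets rooted at candidates carry no information. One rooted on the path contains $1/2$ candidate in expectation. So, with probability at least $9/10$, the samples reveal at most $k/20$ linked candidates. Given such samples, the linked set is uniform among the sets of size $k/2$ containing the revealed candidates, and there are at least $2^{0.45k}$ of these. At most $(30e)^{k/30}\le2^{0.22k}$ sets lie within distance $k/30$ of any guess. The success probability is therefore at most $1/10+2^{-0.23k}<1/2$ on average over the family, and hence on some member. $\square$

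Such an estimator thus needs RR sets of expected total size $\Omega(kn)$. Algorithm 2, which reads the edge probabilities, reaches the same accuracy on these networks in $\tilde O(n)$ expected time.

## 7. CONCLUSION

Under the Independent Cascade model, the optimal price profile can be approximated to $\ell_1$ error $\varepsilon\sigma(C)$ in nearly linear time, for any number of candidates and any total price. The reason is that the fluctuations of all residual gains together are bounded by the expected spread. We leave open whether relative accuracy for every single price is possible in nearly linear time, and whether Theorem 1 extends to other diffusion models.
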